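# On the Limits of the Asymmetric-Valley Benefit of Sharpness-Aware Minimization: A Perspective from Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One explanation for the success of Sharpness-Aware Minimization (SAM) is that it biases the empirical minimizer toward the flat side of an asymmetric valley. This explanation models the empirical loss as a random translate of the population loss. We determine how much a bias can gain when the empirical loss is instead an average of $n$ i.i.d. losses, which we assume to be convex and $G$-Lipschitz on $\mathbb R^d$ but not smooth.

First, on a domain of diameter $R$, no sample-independent bias lowers the expected population loss by more than $O(GRd/n)$, although the excess risk can be of order $GR/\sqrt n$. Second, with weight decay $\lambda$, such a bias lowers the regularized population loss by at most $O(G^2d\log(en)/(\lambda n^2))$. A sample-dependent bias can gain, in addition, at most $G$ times its average change when one example is replaced. Finally, for $8\le d\le n$, we construct asymmetric valleys on which the exact minimizer of the SAM objective has a sample-independent bias. For a suitable radius, it attains the first bound up to a constant and the second up to the logarithm.

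**Keywords** Generalization, Sharpness-Aware Minimization, Asymmetric Valleys, Stochastic Convex Optimization

# Chapter 1. Introduction

SAM [1] minimizes the largest training loss within a distance $\rho$ of the parameter. It is usually credited with selecting flat valleys, but the position of a solution inside its valley may also matter. He, Huang and Yuan [2] observed that valleys are often steep on one side and flat on the other. They proved that a bias toward the flat side improves generalization if the empirical and population losses differ by a symmetric random shift.

Park [3] applied this theory to SAM. His thesis derives a gain that grows with $\rho$ and with the asymmetry of the valley. It suggests that a separate radius for each asymmetric direction might achieve the largest possible benefit. The size of that benefit is left open, and the sample size plays no role in the shift model.

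We study this question under i.i.d. sampling with convex Lipschitz losses. A bias cannot gain more than the excess risk of the empirical minimizer. This is $\tilde O(GR(d/n+1/\sqrt n))$ on a bounded domain, by Carmon, Livni and Yehudayoff [4], and $O(G^2/(\lambda n))$ with weight decay [5, 6]. We know of no better general bound on the gain.

Sharper information is available under further assumptions. In regular parametric models, the bias of maximum likelihood is of order $1/n$ [7]. Linear quantile regression has a coverage bias of order $d/n$ in a Gaussian model [8]. For smooth convex losses with regularization, Angelopoulos [9] bounds the expected population gradient at the empirical minimizer in terms of the smoothness constant. These results do not cover general losses with kinks, and the valleys in [3] have a kink at the minimum. In a complementary direction, [10] shows that sharpness-aware methods can generalize poorly on convex problems.

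Our answer has two parts: (a) **the benefit of a fixed bias obeys a fast rate without any smoothness**, and (b) **SAM can attain this rate along a single asymmetric direction**.

| Setting | Bound from the excess risk | Our bound for a fixed bias | Attained by SAM ($8\le d\le n$) |
|---|---|---|---|
| Diameter $R$ | $\tilde O\big(GR(\frac dn+\frac1{\sqrt n})\big)$ | $O\big(\frac{GRd}{n}\big)$ | $\Omega\big(\frac{GRd}{n}\big)$ |
| Weight decay (regularized loss) | $O\big(\frac{G^2}{\lambda n}\big)$ | $O\big(\frac{G^2d\log(en)}{\lambda n^2}\big)$ | $\Omega\big(\frac{G^2d}{\lambda n^2}\big)$ |

For convex Lipschitz losses, our contributions are the following.

- We prove the two upper bounds. They hold for any number of asymmetric directions and any degree of asymmetry. With one extra term they apply to every sample-dependent bias, and hence to every variant of SAM.
- We construct problems on which SAM, for every sample, produces exactly the kind of bias predicted in [3] and gains the amount shown in the table. In the worst case, therefore, a fixed bias built from direction-dependent radii can improve on a single radius by at most a constant factor, or a logarithmic factor with weight decay.

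# Chapter 2. Preliminaries

Section 2.1 defines the gain of a bias, and Section 2.2 recalls the asymmetric-valley argument.

**Primitives** Let $S=(z_1,\dots,z_n)$ be i.i.d. from $\mathcal D$. Each loss $\ell_z:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz in the Euclidean norm, and $\mathbb E|\ell_z(0)|<\infty$. All maps are assumed measurable, and $C$ denotes an absolute constant that may change from line to line. The population and empirical losses are

$$\mathcal L(w)=\mathbb E\,\ell_z(w)+\tfrac\lambda2\|w\|^2,\qquad \hat{\mathcal L}(w)=\frac1n\sum_{i=1}^n\ell_{z_i}(w)+\tfrac\lambda2\|w\|^2 .$$

We consider two settings.

- **(A) Bounded domain.** Here $\lambda=0$, and $\mathcal W$ is a compact convex set with nonempty interior and diameter at most $R$.
- **(B) Weight decay.** Here $\lambda>0$ and $\mathcal W=\mathbb R^d$. The penalty is part of both losses.

Let $\hat w=\hat w(S)$ be any minimizer of $\hat{\mathcal L}$ on $\mathcal W$. Its excess risk is $\mathcal E=\mathbb E\mathcal L(\hat w)-\min_{\mathcal W}\mathcal L$. In setting (B), it is known that $\mathcal E\le4G^2/(\lambda n)$ [5, 6].

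## 2.1 Sharpness-Aware Minimization and the Gain of a Bias

As in the theorems of [3], the SAM solution $\tilde w$ is an exact minimizer over $\mathcal W$ of $\max_{\|\epsilon\|\le\rho}\hat{\mathcal L}(w+\epsilon)$.

**Definition 2.1.1.** (Bias, gain and sensitivity) A *bias* is a bounded map $b=b(S)\in\mathbb R^d$ with $\hat w+b\in\mathcal W$. It is *fixed* if it does not depend on $S$. Its *gain* and *sensitivity* are

$$\Gamma(b)=\mathbb E\big[\mathcal L(\hat w)-\mathcal L(\hat w+b)\big],\qquad \sigma(b)=\frac1n\sum_{i=1}^n\mathbb E\|b(S^i)-b(S)\|,$$

where $S^i$ is $S$ with $z_i$ replaced by an independent example $z_0\sim\mathcal D$.

The bias of SAM is $\tilde w-\hat w$. A fixed bias has sensitivity zero, and it may be chosen with full knowledge of $\mathcal D$.

## 2.2 Asymmetric Valleys

**Definition 2.2.1.** (Asymmetric direction, after [2]) A unit vector $u$ is *$(r,p,c)$-asymmetric* at $\hat w$ if $y\mapsto\hat{\mathcal L}(\hat w+yu)$ has slopes in $(0,p]$ on $(0,r)$ and slopes at most $-cp$ on $(-r,0)$.

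This is the case $\zeta=0$ used in [3], with weak inequalities at $p$ and $-cp$. The argument there has two steps. The first places the SAM solution at

$$\tilde w=\hat w+lu,\qquad \tfrac{c-1}{c+1}\rho\le l\le\rho. \tag{2.1}$$

The second applies [2] and obtains, for a range of radii, a gain of at least $\frac{(c-1)^2p}{2(c+1)}\rho-2\xi$. Here $\xi$ is the error of the shift model. A shift moves a valley without changing its shape, so under an exact shift the bias of SAM is fixed.

The first step is valid in one dimension for $\rho<r$, but it needs care in general. For the loss $M|x|+\max\{py,-cpy\}$ on $\mathbb R^2$, the SAM objective is

$$M|x|+\max\Big\{py+\rho\sqrt{M^2+p^2},\ -cpy+\rho\sqrt{M^2+c^2p^2}\Big\},$$

and its minimizer tends to $0$ as $M\to\infty$. We therefore state (2.1) as a hypothesis wherever we use it.

# Chapter 3. Proposed Theory

Section 3.1 treats one dimension. Sections 3.2 and 3.3 give the general bounds, and Section 3.4 applies them to SAM.

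## 3.1 Motivation

Let $z$ be uniform on $[0,1]$, let $\ell_z(w)=G(z-w)_+$, and let $\mathcal W=[0,2]$. The empirical minimizer $\hat w=\max_i z_i$ has a wall on its left and a perfectly flat region on its right. Nevertheless, the population slope at $\hat w$ has mean only $-G/(n+1)$. A small fixed bias $b>0$ thus gains about $Gb/(n+1)$, and no one-dimensional problem does better.

**Proposition 3.1.1.** *(One dimension) In setting (A) with $d=1$, every fixed bias satisfies $\Gamma(b)\le G|b|/(n+1)$.*

The proof, in Section 6.1.1, is the exchangeability argument of conformal risk control [11]. It sorts the leave-one-out minimizers, which is impossible when $d\ge2$.

In higher dimension, the method of [4] linearizes the losses at the population minimizer. The linearization error at $\hat w$ can then be of order $1/\sqrt n$, which is too large for our purpose. We linearize at a random point drawn from a Gibbs distribution around $\hat w$. At a suitable temperature, both the empirical linearization error and the contribution of the linear term are $O(d/n)$. The point also depends so weakly on each example that the error bound transfers to fresh data.

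## 3.2 Gain on a Bounded Domain

**Theorem 3.2.1.** *(A stable bias gains at most order $d/n$) In setting (A), every bias satisfies*

$$\Gamma(b)\le C\,\frac{GRd}{n}+G\,\sigma(b).$$

The worst-case excess risk has two terms, $d/n$ and $1/\sqrt n$. Theorem 3.2.1 shows that a fixed bias can act only on the first. This includes every bias $\sum_i l_iu_i$ with fixed directions and lengths. When $d\ll\sqrt n$, a gain of order $GR/\sqrt n$ requires a bias that moves by order $R/\sqrt n$, on average, when a single example is replaced. The proof is in Section 6.1.2.

## 3.3 Gain with Weight Decay

With weight decay, the improvement over the excess risk extends to all $d\ll n/\log n$.

**Theorem 3.3.1.** *(With weight decay, a stable bias is a second-order effect) In setting (B), every bias satisfies*

$$\Gamma(b)\le C\,\frac{G^2}{\lambda n}\cdot\frac{d\log(en)}{n}+G\,\sigma(b).$$

The $n^{-2}$ scale is familiar from bias correction in smooth models. Theorem 3.3.1 establishes it, up to a logarithm, at every sample size and without derivatives. A fixed bias can have a gain comparable to the worst-case excess risk $G^2/(\lambda n)$ only if $d$ is at least of order $n/\log(en)$. The proof is in Section 6.1.3.

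## 3.4 Consequences for SAM on Asymmetric Valleys

Relation (2.1) leaves room for the length $l$ to depend on the sample. This freedom is worth little when the valley is strongly asymmetric.

**Corollary 3.4.1.** *(SAM along a fixed direction) Fix $c>1$, $\rho>0$ and a unit vector $u$. Suppose that (2.1) holds for every sample, with $l=l(S)$. Then, in settings (A) and (B) respectively,*

$$\Gamma(\tilde w-\hat w)\le CGR\Big(\frac dn+\frac1{c\sqrt n}\Big),\qquad \Gamma(\tilde w-\hat w)\le \frac{CG^2}{\lambda n}\Big(\frac{d\log(en)}n+\frac1c\Big).$$

Thus, for a given Lipschitz constant, increasing the asymmetry does not raise this ceiling. The next example shows that the direction must be fixed, and that the sensitivity term in Theorem 3.2.1 cannot be dropped.

**Proposition 3.4.2.** *(An unstable bias can gain more) For $n\ge64$ and $\rho>0$, there is a problem in setting (A), with $d=1$, $R=2\rho$ and an even population loss, on which the bias of SAM has mean zero and gain at least $G\rho/(128\sqrt n)$.*

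In this example the flat side changes with the sample, and SAM gains by cancelling the fluctuation of $\hat w$. Both statements are proved in Section 6.1.4.

# Chapter 4. Proposed Construction

## 4.1 Motivation

For a fixed bias to gain much, the population loss must systematically slope downward at $\hat w$ along a direction in which the empirical loss does not. Rare examples can produce this. Let $k\le n$, and let $z$ take each value $j\in\{1,\dots,k\}$ with probability $1/(2n)$ and the value $0$ otherwise. Write $N_j$ for the number of occurrences of $j$ in $S$. The set $A_S=\{j\ge1:N_j=0\}$ of unseen examples satisfies

$$\mathbb E|A_S|=k\big(1-\tfrac1{2n}\big)^n\ge k/2. \tag{4.1}$$

We arrange that every unseen example incurs a loss at $\hat w$, and that one common direction $u$ reduces all these losses. An asymmetric valley along $u$ then moves SAM in that direction.

## 4.2 Method

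**Theorem 4.2.1.** *(SAM attains the limits) Let $d\ge8$, $k=\min\{n,\lfloor d/8\rfloor\}$ and $c>1$. In setting (A), let $0<\rho\le R/64$. In setting (B), let $0<\rho\le G/(32\lambda n)$ and $c\le4n$. In either setting there are a problem, a unit vector $u$, and numbers $p>0$ and $l\in[\frac{c-1}{c+1}\rho,\rho)$ such that:*

*(i) for every sample, $\hat w$ and $\tilde w$ are unique, $u$ is $(2\rho,p,c)$-asymmetric at $\hat w$, and $\tilde w=\hat w+lu$;*

*(ii) $\Gamma(lu)\ge Gkl/(32n)$.*

Take $c\ge2$ and the largest permitted radius, and recall that $\Gamma\le\mathcal E$. For $d\ge8$, the supremum of the gain over all problems and fixed biases is then

$$\Theta\big(GR\min\{1,d/n\}\big)\ \text{ in (A)},\qquad \tilde\Theta\Big(\frac{G^2}{\lambda n}\min\{1,d/n\}\Big)\ \text{ in (B)},$$

where the tilde hides one factor $\log(en)$. SAM with a single radius attains both rates.

In setting (B), each rare example gets its own coordinate and a hinge loss. In setting (A), we use Feldman's coding construction [12], together with a convex term that reads the sample and selects a unique minimizer. The idea of such a term is due to Burla and Livni [13]. Ours is smooth at the minimizer, which allows us to locate the SAM solution exactly. The details are in Section 6.1.5.

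# Chapter 5. Concluding Remark

For convex Lipschitz losses in dimension $d\ge8$, we determined the largest benefit of a fixed bias under i.i.d. sampling. The answer is sharp up to a constant on a bounded domain and up to a logarithm with weight decay, and SAM on an asymmetric valley attains it. Any larger gain requires a bias that responds to individual examples.

The constructions are worst-case examples and concern exact minimizers. We make no claim about nonconvex networks. We have not settled the logarithm in Theorem 3.3.1, the sharpness of the terms involving $1/c$ in Corollary 3.4.1, or the best gain at a prescribed radius far below the largest one allowed in Theorem 4.2.1.

# Chapter 6. Supplementary Materials

## 6.1 Proofs of Theorems

Write $T=(z_0,\dots,z_n)$ and $S^0=S$. Let $g_z(v)$ be the subgradient of $\ell_z$ at $v$ of least norm, and define

$$D_z(w,v)=\ell_z(w)-\ell_z(v)-\langle g_z(v),w-v\rangle,\qquad \bar D=\mathbb E_zD_z .$$

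As a function of $w$, $D_z$ is nonnegative, $2G$-Lipschitz, and zero at $v$.

Replacing $\ell_z(w)$ by $\ell_z(\Delta w)/(G\Delta)$ and $\lambda$ by $\lambda\Delta/G$ divides lengths by $\Delta$ and gains by $G\Delta$. We therefore take $G=1$ throughout and choose the length scale as convenient.

### 6.1.1 Proof of Proposition 3.1.1

By reflection, assume $b>0$. Put $w_i=\hat w(S^i)$, and let primes denote right derivatives. Each $z_i$ is independent of $S^i$, so convexity gives

$$\Gamma(b)\le-\frac b{n+1}\,\mathbb E\sum_{i=0}^n\ell'_{z_i}(w_i).$$

Let $w_j$ be the smallest of the $w_i$. It minimizes $\sum_{i\ne j}\ell_{z_i}$ on $\mathcal W$, and $w_j+b\in\mathcal W$, so $\sum_{i\ne j}\ell'_{z_i}(w_j)\ge0$. Since the derivatives are nondecreasing, $\sum_i\ell'_{z_i}(w_i)\ge\sum_i\ell'_{z_i}(w_j)\ge-1$. □

### 6.1.2 Proof of Theorem 3.2.1

We need three lemmas. The first two are also used in setting (B).

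**Lemma 6.1.1.** *Let $F=\sum_i\ell_{z_i}$ in setting (A), or $F=\sum_i\ell_{z_i}+\frac12\|\cdot\|^2$ in setting (B), for a fixed finite list of examples. Let $w_F$ minimize $F$ on $\mathcal W$. Let $v$ have density proportional to $e^{-F/\theta}$ on $\mathcal W$, where $\theta>0$. Then:*

*(i) $\mathbb E\langle\nabla F(v),v-y\rangle\le d\theta$ for every $y\in\mathcal W$;*

*(ii) $\mathbb E\sum_iD_{z_i}(w_F,v)\le d\theta$;*

*(iii) in setting (B), $\mathbb E\nabla F(v)=0$ and $\mathbb E\|v-w_F\|^2\le d\theta$.*

*Proof.* For $0\le t<1$, the map $v\mapsto v+t(y-v)$ sends $\mathcal W$ into itself. Hence

$$\int_{\mathcal W}e^{-F(v+t(y-v))/\theta}\,dv\le(1-t)^{-d}\int_{\mathcal W}e^{-F(v)/\theta}\,dv,$$

with equality at $t=0$. The function $F$ is differentiable almost everywhere and its gradient grows at most linearly. In setting (B) the integrands have Gaussian tails. We may therefore differentiate at $t=0$ under the integral, which gives (i).

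The sum in (ii) is at most $F(w_F)-F(v)+\langle\nabla F(v),v-w_F\rangle$, so (ii) follows from (i).

In setting (B), (i) holds for all $y\in\mathbb R^d$, which forces $\mathbb E\nabla F(v)=0$. Strong convexity gives $\|v-w_F\|^2\le\langle\nabla F(v),v-w_F\rangle$, which completes (iii). □

**Lemma 6.1.2.** *Given $T$, draw an integrable point $v$ from a law that does not depend on the order of $T$. Then, with $\hat w=\hat w(S)$ and $b=b(S)$,*

$$\mathbb E\big[\ell_{z_0}(\hat w)-\ell_{z_0}(\hat w+b)\big]\le\mathbb ED_{z_0}(\hat w,v)-\frac1{n+1}\mathbb E\Big\langle\sum_{i=0}^ng_{z_i}(v),b\Big\rangle+\sigma(b).$$

*Proof.* Since $D_{z_0}(\hat w+b,v)\ge0$,

$$\ell_{z_0}(\hat w)-\ell_{z_0}(\hat w+b)\le D_{z_0}(\hat w,v)-\langle g_{z_0}(v),b\rangle .$$

Exchanging $z_0$ and $z_i$ preserves the law of $(T,v)$. Thus

$$\mathbb E\langle g_{z_0}(v),b(S)\rangle=\mathbb E\langle g_{z_i}(v),b(S^i)\rangle\ge\mathbb E\langle g_{z_i}(v),b(S)\rangle-\mathbb E\|b(S^i)-b(S)\|.$$

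Average this inequality over $i=0,\dots,n$. □

**Lemma 6.1.3.** *Let $\mathcal W\subset\mathbb R^d$ be compact with diameter at most $1$. Let $h_1,\dots,h_n$ be i.i.d. nonnegative $1$-Lipschitz functions on $\mathcal W$ that vanish at a fixed point $v\in\mathcal W$. With $H=\mathbb Eh_1$,*

$$\mathbb E\sup_{w\in\mathcal W}\Big[nH(w)-2\sum_{i=1}^nh_i(w)\Big]\le Cd .$$

*Proof.* We use chaining. For $j\ge1$, the volume bound covers $\mathcal W$ by at most $16^{jd}$ compact subsets of diameter at most $2^{-j}$. In each subset, choose a point that minimizes $H$. At level $0$, use $\mathcal W$ itself and the point $v$.

For $w\in\mathcal W$, let $w_j$ be the chosen point of a level-$j$ subset containing $w$. Then

$$w_j\to w,\qquad H(w_j)\le H(w),\qquad \|w_j-w_{j-1}\|\le\varepsilon_j:=3\cdot2^{-j}.$$

Consider chosen points $x,x'$ of levels $j,j-1$ with $\|x-x'\|\le\varepsilon_j$. There are at most $e^{6jd}$ such pairs. The variables $Y_i=h_i(x)-h_i(x')$ satisfy $|Y_i|\le\varepsilon_j$. By nonnegativity, they also satisfy $\mathbb EY_i^2\le\varepsilon_j(H(x)+H(x'))$. Bernstein's inequality gives, with probability at least $1-e^{-t}$,

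$$\sum_i(\mathbb EY_i-Y_i)\le\sqrt{2nt\,\varepsilon_j(H(x)+H(x'))}+2\varepsilon_jt .$$

Take $t=j(7d+s)$ with $s\ge0$. All these inequalities hold together except with probability $\sum_{j\ge1}e^{-j(d+s)}\le e^{-s}$. Summing them along $(w_j)$ gives, for every $w$,

$$nH(w)-\sum_ih_i(w)\le C\sqrt{nH(w)(d+s)}+C(d+s)\le\tfrac n2H(w)+C(d+s).$$

Multiply by $2$ and integrate the tail bound over $s$. □

*Proof of the theorem.* Take $R=1$. Let $F_S=\sum_{i=1}^n\ell_{z_i}$ and $F_T=F_S+\ell_{z_0}$. Let $\pi_S$ and $\pi_T$ be the densities on $\mathcal W$ proportional to $e^{-F_S}$ and $e^{-F_T}$.

Each loss varies by at most $1$ on $\mathcal W$. Adding or deleting an example therefore multiplies the density by a factor in $[e^{-1},e]$, as in the exponential mechanism [14]. Apply Lemma 6.1.2 with $v\sim\pi_T$. Its left side is $\Gamma(b)$.

*Step 1: the linear term.* Write

$$-\langle\nabla F_T(v),b\rangle=\langle\nabla F_T(v),v-(\hat w+b)\rangle+\langle\nabla F_T(v),\hat w-v\rangle .$$

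Given $T$, the first term has mean at most $d$, by Lemma 6.1.1(i). The second is at most

$$F_T(\hat w)-F_T(v)\le\ell_{z_0}(\hat w)-\ell_{z_0}(v)\le1 .$$

Now draw $v'\sim\pi_S$ independently of $z_0$. Since $D_{z_0}\ge0$ and $\pi_T\le e\,\pi_S$,

$$\Gamma(b)\le e\,\mathbb E\bar D(\hat w,v')+\frac{d+1}{n+1}+\sigma(b). \tag{6.1}$$

*Step 2: a fresh subsample.* Condition on $v'=v$. The sample $S$ then has a density with respect to $\mathcal D^n$ proportional to $\pi_S(v)$. Replacing one example changes this density by a factor of at most $e^2$, and this property survives integration over other coordinates. Hence the conditional density $f_i$ of $z_i$ given $z_1,\dots,z_{i-1}$, with respect to $\mathcal D$, is at least $\alpha=e^{-2}$. This view of a private output is familiar from [15], and the following mixture decomposition is similar to that in [16].

Draw $\xi_i\sim\mathrm{Bernoulli}(\alpha)$ and $z_i'\sim\mathcal D$, all independently. For $i=1,\dots,n$ in turn, set $z_i=z_i'$ if $\xi_i=1$, and otherwise draw $z_i$ from the density $(f_i-\alpha)/(1-\alpha)$. This generates the conditional law of $S$.

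The functions $h_i=\frac12\xi_iD_{z_i'}(\cdot,v)$ satisfy the hypotheses of Lemma 6.1.3. Moreover,

$$H=\tfrac\alpha2\bar D(\cdot,v),\qquad 2\sum_{i=1}^nh_i\le\sum_{i=1}^nD_{z_i}(\cdot,v).$$

*Step 3: conclusion.* Evaluate the supremum in Lemma 6.1.3 at $\hat w$, and average over $v'$. Together with Lemma 6.1.1(ii), this gives

$$\frac{\alpha n}2\,\mathbb E\bar D(\hat w,v')\le\mathbb E\sum_{i=1}^nD_{z_i}(\hat w,v')+Cd\le d+Cd .$$

Substituting into (6.1) proves the theorem. □

### 6.1.3 Proof of Theorem 3.3.1

Choose the length scale so that $\lambda=1/n$, and put $\theta=\log(en)\ge1$. We must show that $\Gamma(b)\le Cd\theta/n+\sigma(b)$. Since $\Gamma(b)\le\mathcal E\le4$, we may assume $d\theta\le n$.

Let $F_S=\sum_{i=1}^n\ell_{z_i}+\frac12\|\cdot\|^2$ and $F_T=F_S+\ell_{z_0}$, with minimizers $\hat w$ and $w_T$. The optimality condition gives $\|\hat w\|\le n$. Adding the strong convexity inequalities for $F_S$ and $F_T$ gives

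$$\|\hat w-w_T\|^2\le\ell_{z_0}(\hat w)-\ell_{z_0}(w_T),\qquad\text{so}\qquad\|\hat w-w_T\|\le1 .$$

Let $\pi_S$ and $\pi_T$ be proportional to $e^{-F_S/\theta}$ and $e^{-F_T/\theta}$. Draw $v\sim\pi_T$, and draw $v'\sim\pi_S$ independently of $z_0$.

*Step 1: the linear term.* Let $m=\mathbb E[v\mid T]$. Lemma 6.1.1(iii) gives $\mathbb E[\sum_{i=0}^ng_{z_i}(v)\mid T]=-m$ and $\|m-\hat w\|\le\sqrt{d\theta}+1$. Adding the penalty to Lemma 6.1.2, we get

$$\Gamma(b)\le\mathbb ED_{z_0}(\hat w,v)+\sigma(b)+\frac1n\mathbb E\Big[\Big\langle\frac{n\,m}{n+1}-\hat w,b\Big\rangle-\frac{\|b\|^2}2\Big].$$

The bracket is at most

$$\frac12\Big\|\frac{n\,m}{n+1}-\hat w\Big\|^2\le\frac12\big(\sqrt{d\theta}+2\big)^2\le5d\theta .$$

It remains to bound $\mathbb ED_{z_0}(\hat w,v)$.

*Step 2: truncation.* Put $\psi_z=\min\{D_z,2\}$ and $\bar\psi=\mathbb E_z\psi_z$. Since $D_{z_0}(\cdot,v)$ is nonnegative and $2$-Lipschitz, and $\|\hat w-w_T\|\le1$,

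$$D_{z_0}(\hat w,v)\le D_{z_0}(w_T,v)+\psi_{z_0}(\hat w,v).$$

Both $w_T$ and $\pi_T$ are symmetric in $T$. By Lemma 6.1.1(ii), the first term on the right therefore has mean at most $d\theta/(n+1)$.

*Step 3: change of measure.* We use Gaussian concentration in the following form [17]. If a probability density is proportional to $e^{-U}$, where $U$ is $(1/\theta)$-strongly convex, then $\mathbb Ee^{f-\mathbb Ef}\le e^{\theta/2}$ for every $1$-Lipschitz $f$.

By Jensen's inequality, the ratio $\nu=\pi_T/\pi_S$ is at most $\exp(-(\ell_{z_0}-\mathbb E_{\pi_S}\ell_{z_0})/\theta)$. Hence $\mathbb E_{\pi_S}\nu^\theta\le e^{\theta/2}$. Also $\nu\le e^2+e^{-2(\theta-1)}\nu^\theta$. Since $0\le\psi_{z_0}\le2$,

$$\mathbb E\psi_{z_0}(\hat w,v)\le e^2\,\mathbb E\bar\psi(\hat w,v')+2e^{2-3\theta/2}\le e^2\,\mathbb E\bar\psi(\hat w,v')+2e/n .$$

*Step 4: from the sample to the population.* We use a PAC-Bayes argument [18]. Let $V_d$ be the volume of the unit ball. Within distance $1/n$ of $\hat w$ we have $F_S\le F_S(\hat w)+3$. Consequently $\pi_S\le e^3n^d/V_d$ everywhere.

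Take the fixed density $\pi_0(x)=e^{-\|x\|/n}/(d!\,V_dn^d)$. Since $d\le n$ and $\mathbb E_{\pi_S}\|v'\|\le n+\sqrt{d\theta}\le2n$,

$$\mathrm{KL}(\pi_S\,\|\,\pi_0)\le5+3d\log n .$$

Fix a $(1/n)$-net of the ball of radius $n$ about the origin, with at most $(3n^2)^d$ points. Let $w'$ be a net point nearest to $\hat w$. Given $S$, the law of $(w',v')$ has divergence at most $Cd\theta$ from the product of the uniform law on the net and $\pi_0$.

For fixed arguments, $\psi_z/2\in[0,1]$, so $\mathbb E_ze^{-\psi_z/2}\le e^{-\bar\psi/4}$. It follows that $\mathbb E_S\exp(\frac n4\bar\psi-\frac12\sum_{i=1}^n\psi_{z_i})\le1$. Apply the variational inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$, and then Jensen's inequality in $S$. This gives

$$\mathbb E\Big[\frac n4\bar\psi(w',v')-\frac12\sum_{i=1}^n\psi_{z_i}(w',v')\Big]\le Cd\theta .$$

Replacing $w'$ by $\hat w$ changes the bracket by at most $2$. Lemma 6.1.1(ii) gives $\mathbb E\sum_{i=1}^n\psi_{z_i}(\hat w,v')\le d\theta$. Hence $\mathbb E\bar\psi(\hat w,v')\le Cd\theta/n$, and Steps 1–3 complete the proof. □

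### 6.1.4 Proofs of Corollary 3.4.1 and Proposition 3.4.2

*Proof of Corollary 3.4.1.* Put $l_0=\frac{c-1}{c+1}\rho$. Since $\mathcal W$ is convex, $l_0u$ is a fixed bias. Let $X=\mathcal L(\hat w)-\mathcal L(\hat w+l_0u)$, and note that $\mathbb EX_+\le\mathcal E$. Convexity of $\mathcal L$ gives

$$\mathcal L(\hat w)-\mathcal L(\hat w+lu)\le\frac l{l_0}X\le X+\frac2{c-1}X_+ .$$

For $c\ge3$, the gain is therefore at most $\Gamma(l_0u)+3\mathcal E/c$. For $c<3$, it is at most $\mathcal E\le3\mathcal E/c$. In setting (B), the claim now follows from Theorem 3.3.1.

In setting (A) with $R=1$, it follows from Theorem 3.2.1 once we know that $\mathcal E\le Cd/n+2/\sqrt n$. This is the bound of [4] up to a logarithm, and we repeat their argument using Lemma 6.1.3.

Let $w^*$ minimize $\mathcal L$ on $\mathcal W$. There are subgradients $g_z^*\in\partial\ell_z(w^*)$ whose mean $\bar g$ satisfies $\langle\bar g,w-w^*\rangle\ge0$ for all $w\in\mathcal W$ [4, 19]. Use these subgradients to define $D_z(\cdot,w^*)$, and let $\hat g$ be their sample mean. Optimality of $\hat w$ gives

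$$\frac1n\sum_{i=1}^nD_{z_i}(\hat w,w^*)\le-\langle\hat g,\hat w-w^*\rangle .$$

Lemma 6.1.3, applied to $h_i=\frac12D_{z_i}(\cdot,w^*)$, then yields

$$\mathcal E\le\mathbb E\big[\bar D(\hat w,w^*)+2\langle\bar g,\hat w-w^*\rangle\big]\le\frac{Cd}n+2\,\mathbb E\|\bar g-\hat g\|\le\frac{Cd}n+\frac2{\sqrt n}. \qquad\square$$

*Proof of Proposition 3.4.2.* Let $z$ be a uniform sign, $\mathcal W=[-\rho,\rho]$ and $\gamma=1/(2\sqrt n)$. Take

$$\ell_z(w)=\tfrac14\big[zw+\gamma|w|+2(|w|-\rho)_+\big].$$

Let $\bar z$ be the sample mean, and let $\hat w$ be the minimizer nearest to zero. If $|\bar z|>\gamma$, then $|\hat w|=\rho$. Since $\mathbb E\bar z^2=1/n$ and $\mathbb E\bar z^4\le3/n^2$, the Paley–Zygmund inequality shows that this event has probability at least $3/16$.

For $w\in\mathcal W$,

$$\hat{\mathcal L}(w+\rho)-\hat{\mathcal L}(w-\rho)=\tfrac12\big(\rho\bar z+(1+\gamma)w\big).$$

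This vanishes at $w=-\rho\bar z/(1+\gamma)$. At that point $\hat{\mathcal L}$ is convex and nonconstant on $[w-\rho,w+\rho]$, with equal values at the ends. Moving $w$ in either direction thus raises the maximum, so this point is the unique SAM solution.

The bias is odd in $\bar z$, so it has mean zero. Finally, $\mathcal L(w)=\gamma|w|/4$ on $\mathcal W$. For $n\ge64$, the gain is therefore at least

$$\frac{\gamma\rho}4\Big(\frac3{16}-\frac1{\sqrt n}\Big)\ge\frac\rho{128\sqrt n}. \qquad\square$$

### 6.1.5 Proof of Theorem 4.2.1

We use the distribution of Section 4.1. The last coordinate is called $y$, and $u$ is its unit vector. The following lemma identifies the SAM solution in both constructions.

**Lemma 6.1.4.** *Let $\varphi$ be strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$, with $\varphi(0)=0$. Let $0<l<\rho$ satisfy $\varphi(l-\rho)=\varphi(l+\rho)=:V$. Suppose that a point $w^\circ$ has the following properties:*

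*(a) $\hat{\mathcal L}(w^\circ+a+yu)-\hat{\mathcal L}(w^\circ)\ge\varphi(y)$ for all $y$ and all $a\perp u$, with strict inequality when $a\ne0$;*

*(b) $\hat{\mathcal L}(w^\circ+lu+\epsilon)-\hat{\mathcal L}(w^\circ)\le V$ whenever $\|\epsilon\|\le\rho$.*

*Then, over all of $\mathbb R^d$, $w^\circ$ is the unique empirical minimizer and $w^\circ+lu$ is the unique SAM solution.*

*Proof.* The first claim follows from (a). For the second, note that $\max_\pm\varphi(y\pm\rho)\ge V$, with equality only at $y=l$. By (a), the perturbations $\pm\rho u$ show that the SAM objective exceeds $\hat{\mathcal L}(w^\circ)+V$ at every point other than $w^\circ+lu$. By (b), it does not exceed this value at $w^\circ+lu$. □

**Setting (A).** Take $R=4$, so that $\rho\le1/16$. Let $\mathcal W$ be the ball of radius $2$ about the origin. Write $w=(q,y)$, where $q=(t,x)\in\mathbb R\times\mathbb R^{d-2}$.

*The code.* Consider the normalized sign vectors in $\mathbb R^{d-2}$. By Hoeffding's inequality, at most a fraction $e^{-(d-2)/8}$ of them have inner product above $1/2$ with a given one. Since $d-2\ge6k$, this fraction is at most $2^{-k}$. Greedy selection therefore gives unit vectors $a_A$, indexed by the subsets $A\subseteq\{1,\dots,k\}$, with pairwise inner products at most $1/2$. Define $\chi_0=0$ and

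$$\chi_j(x,y)=\max_{A\ni j}\big(\langle a_A,x\rangle-\tfrac34-y\big)_+\qquad(1\le j\le k).$$

*The selecting term.* Put $\tau(0)=0$ and $\tau(j)=(n+1)^{-j}$. The statistic $s=\frac1n\sum_i\tau(z_i)$ takes values in a finite set $\Sigma\subset[0,\frac12]$. The counts $N_j$ are the digits of $ns$ in base $n+1$, so $s$ determines $A_S$. We may thus define $q_s=(s,a_{A_S})$. With $\omega(q)=\sqrt{1+\|q\|^2}-1$, let

$$\Psi(q)=\max_{s\in\Sigma}\big[st-\tfrac12s^2+\delta\,\omega(q-q_s)\big].$$

At $q_s$, the term indexed by $s$ exceeds the term indexed by $s'\ne s$ by $\frac12(s-s')^2-\delta\,\omega(q_s-q_{s'})$. Choose $\delta\in(0,1)$ so that all these differences are positive.

Then $\Psi_s(q):=\Psi(q)-st+\frac12s^2$ is at least $\delta\,\omega(q-q_s)$, with equality near $q_s$. It is also Lipschitz. Hence there is $K\ge1$ such that

$$0<\Psi_s(q)\le K\|q-q_s\|^2\qquad(s\in\Sigma,\ q\ne q_s).$$

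*The loss.* Put $p=k/(16cn)$, $\varphi(y)=\max\{py,-cpy\}$ and $l=\frac{c-1}{c+1}\rho$. Then $\varphi(l-\rho)=\varphi(l+\rho)$. Define

$$\ell_z(w)=\tfrac12\chi_z(x,y)+\varphi(y)+\tfrac pK\big(\Psi(q)-\tau(z)t\big).$$

This function is convex, with Lipschitz constant at most $\frac{\sqrt2}2+\frac1{16}+\frac2{16}<1$. Up to an additive constant,

$$\hat{\mathcal L}(w)=\frac1{2n}\sum_{i=1}^n\chi_{z_i}(x,y)+\varphi(y)+\tfrac pK\Psi_s(q).$$

*The minimizers.* Let $w^\circ=(q_s,0)$. Every set $A$ that contains an observed example differs from $A_S$. Since $\frac12-\frac34+\frac{\sqrt2}8<0$, all the $\chi_{z_i}$ vanish within distance $1/8\ge2\rho$ of $w^\circ$. This proves condition (a) and the asymmetry of $u$.

For (b), let $\|\epsilon\|\le\rho$ and $\epsilon_y=\langle\epsilon,u\rangle$. Each linear branch of $\varphi(l+\epsilon_y)$ is at most $V-p(\rho-|\epsilon_y|)$. The selecting term adds at most

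$$p(\rho^2-\epsilon_y^2)\le p(\rho-|\epsilon_y|),$$

because $2\rho\le1$. So (b) holds. Both $w^\circ$ and $w^\circ+lu$ lie in $\mathcal W$, and Lemma 6.1.4 proves (i).

*The gain.* For $0\le y\le l$, the value $\chi_j(a_{A_S},y)$ is $\frac14-y$ if $j\in A_S$, and zero otherwise. By (4.1),

$$\Gamma(lu)=\frac{\mathbb E|A_S|}{4n}\,l-pl\ge\frac{kl}{8n}-\frac{kl}{16n}=\frac{kl}{16n}.$$

**Setting (B).** Take $\lambda=1/n$, so that $\rho\le1/32$. Write $w=(x,y)$ with $x\in\mathbb R^{d-1}$. Put $p=2\rho/n$, so that $cp\le1/4$, and define

$$\ell_0(w)=cp(-y)_+,\qquad \ell_j(w)=cp(-y)_+-\tfrac14x_j+\tfrac14\big(\tfrac18-x_j-y\big)_+\quad(1\le j\le k).$$

These losses are convex, with Lipschitz constant at most $(1+\sqrt5)/4<1$.

*The minimizers.* Let $w^\circ=(x^\circ,0)$, where $x_j^\circ=N_j/4$ for $j\le k$ and $x^\circ_j=0$ otherwise. Let $\varphi(y)=y^2/(2n)+cp(-y)_+$. Up to an additive constant,

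$$\hat{\mathcal L}(w)=\frac{\|x-x^\circ\|^2}{2n}+\varphi(y)+\frac1{4n}\sum_{j=1}^kN_j\big(\tfrac18-x_j-y\big)_+ .$$

If $N_j\ge1$, then $x^\circ_j\ge1/4$. The last sum therefore vanishes within distance $1/16\ge2\rho$ of $w^\circ$. This proves (a) and the asymmetry of $u$.

Take $l=\frac c{c+1}\rho$. Then $\varphi(l+\rho)-\varphi(l-\rho)=p(l-c(\rho-l))=0$. For $\|\epsilon\|\le\rho$, the difference in (b) is at most

$$\frac{l^2+2l\epsilon_y+\rho^2}{2n}+cp(-l-\epsilon_y)_+ .$$

This expression is convex in $\epsilon_y$ and equals $V$ at $\epsilon_y=\pm\rho$. So (b) holds, and Lemma 6.1.4 proves (i).

*The gain.* Moving from $w^\circ$ to $w^\circ+lu$ lowers $\ell_j$ by $l/4$ for each $j\in A_S$. It leaves the other losses unchanged and raises the penalty by $l^2/(2n)$. By (4.1),

$$\Gamma(lu)=\frac{\mathbb E|A_S|}{8n}\,l-\frac{l^2}{2n}\ge\frac{kl}{16n}-\frac l{64n}\ge\frac{kl}{32n}. \qquad\square$$
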